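\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Knowing the Optimal Cost without Learning the Policy:\\ Sharp Rates for Evaluating and Clustering LQR Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

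\begin{document}
\maketitle

\begin{abstract}
Learning-based control needs a great deal of data, and one remedy is to pool data across processes with the same optimal cost. That cost is normally obtained by first learning a near-optimal policy, which is the expense that pooling was meant to avoid. We determine how much data the optimal cost itself requires, for the Linear Quadratic Regulator (LQR) with $n$ states and unknown dynamics. To estimate it within a fraction $\eps$ of the cost of a given stabilizing controller, $\Theta(n^{1-2/(k+1)})$ state transitions are necessary and sufficient. The integer $k$ increases as $\eps$ crosses a sequence of thresholds, which we find \textbf{exactly}, in closed form in terms of one $\mathcal H_\infty$ norm. Every fixed accuracy is thus reached with polynomially fewer than $n$ samples, a regime in which no learner can guarantee any appreciable improvement of the controller. We then determine the sample complexity of clustering systems whose optimal costs differ by $\Delta$. Up to logarithmic and $n^{o(1)}$ factors, it is $n/\Delta^2+\min\{n,n^2/\Delta^2\}$ per agent, whereas learning a $\Delta$-optimal policy takes $\Omega(n^2/\Delta)$. Our algorithms run only the given controller, perturbed by one random input per rollout. Our lower bounds allow arbitrary adaptive inputs.
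\end{abstract}

\section{Introduction}
Learning a good controller for a large system takes many samples, whether or not one estimates a model along the way \citep{dean,fazel,malik}. Agents that operate similar systems can share this burden if they can recognize one another. \citet{kanakeri} proposed to recognize them by their \emph{optimal costs}. In their formulation, agents form hidden clusters of identical LQR problems, and the optimal costs of different clusters are at least $\Delta$ apart. Each agent optimizes locally until its policy is $O(\Delta)$-optimal, evaluates that policy, and reports the result.

The optimal cost is an appealing statistic. It is one number, it describes what a plant can achieve, and it tells an operator whether retuning a controller is worth the effort. Obtaining it by optimization, however, makes every agent solve its own problem to accuracy $\Delta$ before it can count on help. This raises a basic question: \emph{How much data does it take to learn the \textbf{optimal cost} of an unknown system, and can this be done before one can learn to control it?}

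\textbf{Challenges.} With fewer than $n$ samples, the observed states do not span the state space, so there is no accurate model to insert into the Riccati equation. Moreover, the optimal cost involves the adjoint of the system, which no experiment can run. A lower bound faces the opposite difficulty: it must hide a macroscopic change of cost from a learner who chooses inputs adaptively and without any limit on energy. Our \textbf{contributions} are the following.

$\bullet$ \textbf{Sample Complexity of the Optimal Cost.} Theorem~\ref{thm:value} gives the minimax sample complexity up to constant factors. As the relative accuracy improves, it climbs a staircase $1,n^{1/3},n^{1/2},n^{3/5},\dots$, and we locate every step exactly. For plants of gain at most one, accuracy $5\%$ takes $\Theta(1)$ transitions, $1\%$ takes $\Theta(n^{1/3})$, and $0.2\%$ takes $\Theta(n^{1/2})$. Realizing any fixed share of the available improvement takes $\Omega(n)$ (Proposition~\ref{prop:policy}).

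$\bullet$ \textbf{Sample Complexity of Clustering.} Theorem~\ref{thm:cluster} determines how the gap $\Delta$ governs clustering. There are three regimes. In the middle one, $1\le\Delta\le\sqrt n$, a larger gap is of essentially no help.

$\bullet$ \textbf{Collaboration without Local Learning.} When $\Delta$ and the target suboptimality are constants, an agent in a large cluster obtains its personalized policy from $\tilde O(n)$ transitions (Corollary~\ref{cor:personal}). Any scheme that first learns locally needs $\Omega(n^2)$.

\textbf{Related Work.} We group the closest results by theme.

$\bullet$ \textbf{Learning the LQR.} Upper and lower bounds in this area concern the learned controller \citep{dean,mania,simchowitz,he}. For noise-free data, \citet{waarde} show that, degenerate cases aside, the data determine the optimal gain only if they identify the system. \citet{schulte} propose a screening test for whether learning will be worthwhile. We know of no earlier minimax rates for the optimal LQR cost in high dimension.

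$\bullet$ \textbf{Clustering Dynamical Systems.} \citet{chenpoor}, \citet{toso} and \citet{ali} cluster trajectories under separation of models or of state covariances. \citet{kanakeri} use the cost gap, with a guarantee that requires at least of order $m^2n^2/\Delta^2$ rollouts for $m$ inputs. Their agents observe only scalar costs, and ours observe states. Proposition~\ref{prop:policy} shows that learning a policy first is wasteful even when states are observed.

$\bullet$ \textbf{Estimation with Sublinear Data.} The closest ideas come from statistics. \citet{kv18} estimate the best achievable regression error from fewer samples than dimensions, by combining polynomial approximation with unbiased moment estimates. \citet{kvb} do the same for the optimal value of a contextual bandit. The exponents $1-2/j$ arise in estimating individual spectral moments and Schatten norms \citep{lnw,lw,kv17}. Our estimator follows this approach. Our lower bounds use the duality between approximation and moment matching \citep{lns,cailow,wuyang}. What is new is the reduction of the Riccati cost to moments that noisy rollouts can measure, a lower bound that matches both the exponents and the accuracy thresholds, and the two-system construction behind the clustering rate.

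\section{Problem Formulation}
A system is a tuple $(A,B,Q,R)$ with $n$ states, $m\le n$ inputs, and $Q,R\succ0$. For a discount factor $\gamma\in(0,1)$, the policy $u_t=-Kx_t$ has cost
\[
C(K)=\E\sum_{t\ge0}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad x_{t+1}=Ax_t+Bu_t+z_t,\quad x_0=0,
\]
where the $z_t$ are independent $\cN(0,I)$ vectors. Put $\beta=\gamma/(1-\gamma)$. Then $C(K)=\beta\tr P_K$, where $x^\top P_Kx$ is the noise-free cost from the state $x$. The optimal gain $K^*$ has cost $C^*=\beta\tr P$, where $P=P_{K^*}$ solves the Riccati equation.

A stabilizing gain $K_0$ is given. We assume that, for some $\kappa\ge2$,
\begin{equation}\label{eq:class}
\|A\|,\|B\|,\|K_0\|,\|Q^{\pm1}\|,\|R^{\pm1}\|\le\kappa,\qquad \|(A-BK_0)^t\|\le\kappa(1-1/\kappa)^t\quad\text{for all }t\ge0.
\end{equation}
Here $\|\cdot\|$ is the Euclidean or operator norm. Both $C^*$ and $C(K_0)$ are then of order $n$. Controllability is not assumed.

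One more parameter will fix the thresholds. Let $\tilde Q=Q+K_0^\top RK_0$ and $\tilde R=(R^{-1}+K_0Q^{-1}K_0^\top)^{-1}$. Define a normalized input $v$ and an output $e$ by
\begin{equation}\label{eq:ev}
u=-K_0x+\tilde R^{-1/2}v,\qquad e=\tilde Q^{1/2}x-\tilde Q^{-1/2}K_0^\top R\tilde R^{-1/2}v .
\end{equation}
Since $\tilde R=R-RK_0\tilde Q^{-1}K_0^\top R$, completing the square gives
\begin{equation}\label{eq:square}
x^\top Qx+u^\top Ru=\|e\|^2+\|v\|^2 .
\end{equation}
The plant has \emph{gain at most $g$} if $\sum_t\gamma^t\|e_t\|^2\le g^2\sum_t\gamma^t\|v_t\|^2$ along all noise-free trajectories from $x_0=0$. This bounds a discounted $\mathcal H_\infty$ norm. For $K_0=0$, it is the norm of the map from $R^{1/2}u$ to $Q^{1/2}x$. Let $\cC_n(\kappa,g)$ be the set of instances that satisfy \eqref{eq:class} and have gain at most $g$.

A \emph{learner} knows $Q,R,K_0,\gamma,\kappa,g$, but not $A$ or $B$. It observes states, chooses inputs in any adaptive and randomized way, and may reset the state to zero at any time. Its sample size $T$ is the total number of transitions over all rollouts.

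\begin{tcolorbox}[colback=blue!5!white,colframe=blue]
\begin{problem}\label{prob}
(a) \textbf{Cost estimation.} Find the least $T=T_{\rm val}(n,\eps)\ge1$ for which some learner returns $\hat C$ satisfying $|\hat C-C^*|\le\eps\,C(K_0)$ with probability at least $2/3$, on every instance in $\cC_n(\kappa,g)$.

(b) \textbf{Clustering.} Each of $N$ communicating agents holds an instance in $\cC_n(\kappa,g)$, with its own $K_0$ and independent noise. Any two agents have either the same tuple $(A,B,Q,R)$ or optimal costs at least $\Delta$ apart. Given $\Delta$, find the least per-agent sample size $T_{\rm cl}(n,\Delta)\ge1$ for which the partition can always be recovered with probability at least $1-\delta$.
\end{problem}
\end{tcolorbox}

Unless stated otherwise, constants denoted by $c$ or hidden in $\lesssim,O,\Omega,\Theta$ depend only on $\gamma,\kappa,g$ and on parameters that a statement declares fixed. The notation $\tilde O$ also hides powers of $\log(2+n/\Delta)$ and $\log(N/\delta)$.

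\section{Description of the Algorithm}
Algorithm~\ref{alg}, Policy-Free Cost Estimation (\texttt{PFCE}), estimates $C^*$ without fitting $(A,B)$ or updating $K_0$.

\textbf{Building intuition.} Fix a horizon $h$, and stack $\bar e=(\gamma^{t/2}e_t)_{0\le t<h}$ and $\bar v=(\gamma^{t/2}v_t)_{0\le t<h}$. Without noise, $\bar e=\cO x_0+\cG\bar v$, where $\cG$ is block lower-triangular Toeplitz and $\|\cG\|\le g$. By \eqref{eq:square}, optimal control over this horizon is a ridge regression:
\begin{equation}\label{eq:ridge}
\min_{\bar v}\ \|\cO x_0+\cG\bar v\|^2+\|\bar v\|^2=x_0^\top\cO^\top(I+\cG\cG^\top)^{-1}\cO x_0 .
\end{equation}
Set $V=\cO\cO^\top$ and $W=\cG\cG^\top$. Then $C^*\approx\beta\tr[V(I+W)^{-1}]$. The adjoint now appears only inside $V$ and $W$, and both can be obtained from covariances of forward experiments.

\begin{algorithm}[t]
\caption{Policy-Free Cost Estimation (\texttt{PFCE})}\label{alg}
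\begin{algorithmic}[1]
\State \textbf{Input:} horizon $h$, batch size $b$, polynomial $p(x)=\sum_{i=0}^k\alpha_i(g^2-x)^i$.
\For{$i=0,\dots,k$}
\For{$b$ independent repetitions}
\State Run $h$ steps with $v_t\equiv0$. Set $y=(\gamma^{t/2}e_t)_{0\le t<h}$ and $y_+=(\gamma^{t/2}e_{t+1})_{0\le t<h}$.
\State Reset, and run $h$ steps with $v_0\sim\cN(0,I)$ and $v_t=0$ for $t\ge1$. Set $\tilde y=(\gamma^{t/2}e_t)_{0\le t<h}$.
\State $Y\gets y_+y_+^\top-yy^\top$, \quad $X\gets\sum_{j<h}L^j(\tilde y\tilde y^\top-yy^\top)(L^j)^\top$. \Comment{$L$: one-step block delay}
\EndFor
\State Let $\bar Y_i$ and $\bar X_i$ be the batch averages.
\EndFor
\State \textbf{Return} $\hat C=\beta\sum_{i=0}^k\alpha_i\tr\big[\bar Y_0\,(g^2I-\bar X_1)\cdots(g^2I-\bar X_i)\big]$.
\end{algorithmic}
\end{algorithm}

\textbf{Two kinds of rollouts.} Viewed from time one, an unperturbed rollout starts at the random state $z_0$. Subtracting the contribution of later noise makes $Y$ unbiased for $V$. One random input at time zero probes the first block column of $\cG$, and time invariance supplies the others. This makes $X$ unbiased for $W$.

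\textbf{Products in place of an inverse.} When $b\ll n$, the matrix $\bar X_i$ is far from $W$, and inverting $I+\bar X_i$ is useless. A product of \emph{independent} estimates is nevertheless unbiased, so $\E\hat C=\beta\tr[Vp(W)]$. We choose $p$ to approximate $1/(1+x)$ on $[0,g^2]$. The algorithm uses $2h(k+1)b$ transitions and runs in time polynomial in $n,h,k,b$.

\textbf{Choice of the polynomial.} By a theorem of Chebyshev \citep[see][]{achieser}, for $a>1$ the best uniform approximation of $1/(a-t)$ on $[-1,1]$ by polynomials of degree at most $k$ has error $(a-\sqrt{a^2-1})^k/(a^2-1)$. Substituting $x=g^2(1-t)/2$, the best error for $1/(1+x)$ on $[0,g^2]$ is
\begin{equation}\label{eq:Ek}
E_k(g)=\frac{g^2}{2(1+g^2)}\left(\frac{\sqrt{1+g^2}-1}{\sqrt{1+g^2}+1}\right)^{k}.
\end{equation}

\section{Main Results}
The numbers \eqref{eq:Ek} bound the bias of one particular estimator. Our first theorem shows that they are the exact limits of every learner.

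\begin{theorem}\label{thm:value}
\textnormal{(\textbf{Sample complexity of the optimal cost})} Fix $\gamma\in(0,1)$, $g>0$, an integer $k\ge1$, and $\eps$ with $E_k(g)<\eps<E_{k-1}(g)$. There is $\kappa_0=\kappa_0(\gamma,g,\eps)$ such that, for every fixed $\kappa\ge\kappa_0$ and as $n\to\infty$,
\[
T_{\rm val}(n,\eps)=\Theta\big(n^{1-\frac{2}{k+1}}\big).
\]
The upper bound is attained by \texttt{PFCE} and holds for every $\kappa$.
\end{theorem}

\textbf{Discussion.} The exponent depends only on $\eps$ and $g$, and it is always below one. For $g=1$ we have $E_0=0.25$, $E_1\approx0.043$, $E_2\approx0.0074$ and $E_3\approx0.0013$. Between two consecutive critical sample sizes, polynomially more data do not take the worst-case error below the current threshold.

Gaussian noise is not essential for this theorem. The lower bound holds for any noise law. The upper bound uses only zero mean, identity covariance, and $\Var(z^\top Mz)\lesssim\|M\|_F^2$ for all $M$. It therefore covers bounded noise such as independent random signs. At higher accuracy, the same algorithm gives the following.

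\begin{theorem}\label{thm:fine}
\textnormal{(\textbf{High accuracy})} For $0<\Delta\le n$, \texttt{PCFE} with suitable parameters satisfies $|\hat C-C^*|\le\Delta$ with probability at least $2/3$, using $O\big(n(1+\Delta^{-2})\log^5(2+n/\Delta)\big)$ transitions.
\end{theorem}

For comparison, we record the price of a policy in the same class. Bounds of this type are familiar \citep[cf.][]{simchowitz}; we need one that also covers $T\ll n$.

\begin{proposition}\label{prop:policy}
\textnormal{(\textbf{Learning a policy})} For $\kappa\ge\kappa_0(\gamma,g)$, there is a random instance with the following property. For every learner that returns a gain $\hat K$ after $T$ transitions, with probability $1-o(1)$ the instance lies in $\cC_n(\kappa,g)$, it has $C(K_0)-C^*=\Theta(n)$, and
\[
C(\hat K)-C^*\ge(1-o(1))\,\frac{C(K_0)-C^*}{1+2T/(\gamma n)} .
\]
The $o(1)$ terms vanish as $n\to\infty$, uniformly in $T$ and in the learner.
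\end{proposition}

Thus $o(n)$ samples secure only a vanishing share of the available improvement, and a $\Delta$-optimal policy needs $\Omega(n^2/\Delta)$ samples when $\Delta\le cn$. We now turn to clustering.

\begin{theorem}\label{thm:cluster}
\textnormal{(\textbf{Sample complexity of clustering})} For $0<\Delta\le n$,
\[
T_{\rm cl}(n,\Delta)=\tilde O\left(\frac{n}{\Delta^2}+\min\Big\{n,\frac{n^2}{\Delta^2}\Big\}\right).
\]
Conversely, fix $g\ge2$, $\kappa\ge\kappa_0(\gamma)$ and $\zeta\in(0,1)$. Already for $N=2$ and $\delta=1/3$, for all large $n$ and all $0<\Delta\le n$,
\[
T_{\rm cl}(n,\Delta)\gtrsim\frac{n}{\Delta^2}+\min\Big\{n^{1-\zeta},\frac{n^2}{\Delta^2}\Big\}.
\]
\end{theorem}

\textbf{Discussion.} For $\Delta\le1$, the rate is the parametric rate $n/\Delta^2$. For $1\le\Delta\le\sqrt n$, it stays at about $n$. In both ranges, it is essentially optimal for each agent to run \texttt{PFCE} and send a single number. The statistic proposed by \citet{kanakeri} is therefore the right one for these gaps, provided it is computed without learning a policy. For $\Delta\gg\sqrt n$, a direct test of equality of the dynamics attains the optimal rate $n^2/\Delta^2$.

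\begin{corollary}\label{cor:personal}
\textnormal{(\textbf{Personalized policies})} Let $0<\Delta\le n$ and $0<\eps_0\le1$. In Problem~\ref{prob}(b), with probability at least $1-\delta$, every agent can obtain a gain with $C(\hat K)-C^*\le\eps_0$. An agent in a cluster $\mathcal M$ uses
\[
\tilde O\left(\frac{n}{\Delta^2}+\min\Big\{n,\frac{n^2}{\Delta^2}\Big\}+\frac{n^2}{|\mathcal M|\,\eps_0}\right)
\]
transitions.
\end{corollary}

We outline the two main arguments here. Complete proofs are in the appendices.

\textbf{Proof sketch for Theorem~\ref{thm:value}.} The trace of a product of $k+1$ independent batch averages has variance $O((n/b)^{k+1})$ for $b\le n$. Comparing this with $n^2$ gives the exponent.

For the lower bound, we build a plant with a number of hidden modes proportional to $n$. Each mode has a disturbance level $f$ and an actuation strength $s$. It contributes $f$ to the baseline cost and $f/(1+s)$ to the optimal cost. We construct two laws of $(f,s)$ whose mixed moments agree up to degree $k$, and whose relative optimal costs differ by almost $2E_{k-1}$. Rotational symmetry makes adaptive inputs useless. Switching the law of one mode then moves the data by $O((T/n)^{(k+1)/2})$ in total variation. Summing over the modes gives the same exponent.

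\textbf{Proof sketch for Theorem~\ref{thm:cluster}.} For small gaps we apply Theorem~\ref{thm:fine}. For large gaps, we show that a cost gap $\Delta$ forces the dynamics to differ by $\Omega(\Delta/\sqrt n)$ in Frobenius norm, and we test for that difference.

For the lower bound, two plants share their actuators, and their disturbance levels differ by order $\Delta/n$ in each mode. The signs of these differences are uncorrelated with low powers of $s$ but correlated with the cost of the mode. They add up in the optimal cost and cancel in the low-order terms of the likelihood.

\section{Conclusion}
The optimal cost of an LQR problem can be learned with far less data than a good policy. We found its sample complexity at every fixed accuracy away from the thresholds, and the sample complexity of clustering under a cost gap. Three questions remain open: the behavior at $\eps=E_k(g)$, the $n^{o(1)}$ factor in Theorem~\ref{thm:cluster}, and the rates when only scalar costs are observed. In that last setting, our lower bounds still apply to finite rollouts, but our algorithms do not.

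\appendix
\section{Properties of the LQR problem}
\textbf{Notation.} We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. In the variables $\bar x_t=\gamma^{t/2}x_t$ and $\bar u_t=\gamma^{t/2}u_t$, the noise-free problem is undiscounted, with matrices $\bar A=\sqrt\gamma A$ and $\bar B=\sqrt\gamma B$. Let $A_*=\bar A-\bar BK^*$.

\begin{lemma}\label{lem:horizon}
\textnormal{(\textbf{Finite horizon})} On $\cC_n(\kappa,g)$, we have $\|P\|\le\|P_{K_0}\|\lesssim1$ and $\|A_*^t\|\lesssim e^{-ct}$. Moreover, $\|V\|\le\|P_{K_0}\|$, $\tr V\le\tr P_{K_0}$, and
\[
0\le\tr P-\tr[V(I+W)^{-1}]\lesssim ne^{-ch}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:class}, $P\preceq P_{K_0}\preceq\bar pI$ for a constant $\bar p=\bar p(\kappa)\ge1$. The bounds on $V$ follow from $\cO^\top\cO\preceq P_{K_0}$.

Consider the optimal noise-free trajectory for a horizon $h\le\infty$, and let $J_t$ be its remaining cost at time $t$. For $t<h$,
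\[
\|\bar x_t\|^2/\kappa\le J_t-J_{t+1}\le J_t\le\bar p\|\bar x_t\|^2 .
\]
Hence $J_{t+1}\le(1-\frac1{\kappa\bar p})J_t$, and $\|\bar x_t\|^2\le\kappa\bar p(1-\frac1{\kappa\bar p})^t\|x_0\|^2$ for $t<h$. The case $h=\infty$ gives the bound on $A_*^t$.

For finite $h$, follow this trajectory until time $h-1$ and then switch to $K^*$. This shows that $J_0\le x_0^\top Px_0\le J_0+\bar p\|\bar x_{h-1}\|^2$. Now use \eqref{eq:ridge} for $J_0$ and sum over an orthonormal basis of initial states.
\end{proof}

\begin{lemma}\label{lem:lip}
\textnormal{(\textbf{Global Lipschitz bound})} Let two systems have the same $Q,R$ and satisfy \eqref{eq:class}, possibly with different $K_0$. With $\Xi=[A\ B]$ and $\Xi'=[A'\ B']$,
\[
\|P-P'\|_F\lesssim\|\Xi-\Xi'\|_F,\qquad\text{and hence}\qquad|\tr P-\tr P'|\lesssim\sqrt n\,\|\Xi-\Xi'\|_F .
\]
\end{lemma}
\begin{proof}
Let $S=\bar BR^{-1}\bar B^\top$. The Riccati equation gives $\bar A=(I+SP)A_*$ and $P=Q+\bar A^\top PA_*$, and likewise for the primed system. Subtract the transposed equation for $P'$ from the equation for $P$, and substitute for $\bar A$ and $\bar A'$. This yields $P-P'=A_*'^\top(P-P')A_*+M$, where
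\[
M=(\bar A-\bar A')^\top PA_*+A_*'^\top P'(\bar A-\bar A')-A_*'^\top P'(S-S')PA_* .
\]
Thus $P-P'=\sum_{t\ge0}(A_*'^\top)^tMA_*^t$. The bounds on $P$ and $A_*^t$ in Lemma~\ref{lem:horizon} use only \eqref{eq:class}. They give $\|M\|_F\lesssim\|\Xi-\Xi'\|_F$ and $\sum_t\|(A_*')^t\|\,\|A_*^t\|\lesssim1$.
\end{proof}

\section{Proof of the upper bounds in Theorems~\ref{thm:value} and~\ref{thm:fine}}
\begin{lemma}\label{lem:probe}
\textnormal{(\textbf{One repetition})} In Algorithm~\ref{alg}, $\E Y=V$ and $\E X=W$. For every matrix $M$, both $\Var\langle Y,M\rangle$ and $\Var\langle X,M\rangle$ are $O(h^2\|M\|_F^2)$.
\end{lemma}
\begin{proof}
Let $\cG_0$ be the first block column of $\cG$, so that $\cG=[\cG_0,L\cG_0,\dots,L^{h-1}\cG_0]$. By linearity, $y_+$ equals $\cO z_0$ plus an independent vector distributed as $y$. Similarly, $\tilde y$ equals $\cG_0v_0$ plus an independent vector distributed as $y$. The means follow.

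By \eqref{eq:class}, each of $y,y_+,\tilde y$ is the image of a standard Gaussian vector under a linear map of norm $O(1)$. A quadratic form with matrix $M$ in any of them therefore has variance $O(\|M\|_F^2)$. For $X$, apply this to $\sum_j(L^j)^\top ML^j$, whose Frobenius norm is at most $h\|M\|_F$.
\end{proof}

\begin{lemma}\label{lem:var}
\textnormal{(\textbf{Traces of products})} Let $Z_0,\dots,Z_i$ be independent random $D\times D$ matrices. Suppose that $\|\E Z_j\|\le\mu_j$ and $\Var\langle Z_j,M\rangle\le\psi^2\|M\|_F^2/D$ for all $j$ and $M$. Then
\[
\Var\tr(Z_0\cdots Z_i)\le\prod_{j=0}^i(\mu_j^2+\psi^2)-\prod_{j=0}^i\mu_j^2 .
\]
\end{lemma}
\begin{proof}
Write $Z_j=\E Z_j+Z_j^\circ$ and expand. There is one term for each set $J$ of positions that carry a centered factor, and distinct terms are orthogonal in $L^2$.

For $J=\{j_1<\dots<j_l\}\ne\emptyset$, the term is $\tr(Z^\circ_{j_1}M_1\cdots Z^\circ_{j_l}M_l)$, where each $M_a$ is a possibly empty product of means. This is a linear form in $Z^\circ_{j_1}\otimes\dots\otimes Z^\circ_{j_l}$. Its coefficient tensor has squared norm
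\[
\prod_a\|M_a\|_F^2\le D^l\prod_{j\notin J}\mu_j^2 .
\]
By independence, the covariance of the tensor product is at most $(\psi^2/D)^lI$. The term thus has second moment at most $\psi^{2l}\prod_{j\notin J}\mu_j^2$. Summing over $J\ne\emptyset$ proves the claim.
\end{proof}

We apply Lemma~\ref{lem:var} with $D=nh$, $Z_0=\bar Y_0$ and $Z_j=g^2I-\bar X_j$. Since $0\preceq W\preceq g^2I$, we may take $\mu_0=O(1)$, $\mu_j=g^2$ for $j\ge1$, and $\psi^2=O(h^3n/b)$. By independence, $\E\hat C=\beta\tr[Vp(W)]$. Lemma~\ref{lem:horizon} and $V\succeq0$ then give
\begin{equation}\label{eq:bias}
|\E\hat C-C^*|\le C(K_0)\max_{0\le x\le g^2}\Big|p(x)-\frac1{1+x}\Big|+O(ne^{-ch}).
\end{equation}

\textbf{Upper bound in Theorem~\ref{thm:value}.} Let $p$ be the best approximation of degree $k$. Since $C(K_0)\ge\beta n/\kappa$, a constant $h$ makes the bias at most $\frac12(\eps+E_k(g))C(K_0)$. Lemma~\ref{lem:var} gives
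\[
\Var\hat C\lesssim n/b+(n/b)^{k+1}.
\]
For $b=\lceil b_0n^{1-2/(k+1)}\rceil$ with $b_0\ge1$, this is $O(n^2/b_0)$. Chebyshev's inequality with a large constant $b_0$ completes the proof. \qed

\textbf{Proof of Theorem~\ref{thm:fine}.} Take $\alpha_i=(1+g^2)^{-i-1}$. Then $p$ is a truncated geometric series, and its error on $[0,g^2]$ is at most $(g^2/(1+g^2))^{k+1}$. By \eqref{eq:bias}, some $h,k=O(\log(2+n/\Delta))$ make the bias at most $\Delta/2$.

If $\psi\le1/2$, then $g^4+\psi^2\le(g^2+\frac12)^2$. The variance of the $i$th trace is then at most
\[
(\mu_0^2+\psi^2)(g^4+\psi^2)^i-\mu_0^2g^{4i}\lesssim\psi^2(i+1)(g^2+\tfrac12)^{2i},
\]
with a constant independent of $i$. Summing standard deviations with the weights $\alpha_i$ gives $\Var\hat C\lesssim\psi^2$, uniformly in $k$. A batch size $b=O(h^3n(1+\Delta^{-2}))$ thus ensures both $\psi\le1/2$ and $\Var\hat C\le\Delta^2/12$. Chebyshev's inequality finishes the proof. \qed

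\section{Proof of the lower bound in Theorem~\ref{thm:value}}
\subsection{A family of hard instances}\label{app:family}
All our lower bounds use the following family. Let $m=n$, $Q=R=I$ and $K_0=0$. Split the state as $x=(w,q)\in\R^{n'}\times\R^d$, where $d\le n/2$ and $n'=n-d$, and split the noise as $z=(z',z'')$. The dynamics are
\begin{equation}\label{eq:family}
w_{t+1}=z'_t,\qquad q_{t+1}=\gamma^{-1/2}(Fw_t+Gu_t)+z''_t .
\end{equation}
Here $A^2=0$, and the gain equals $\|G\|$. The instance lies in $\cC_n(\kappa,g)$ if $\|G\|\le g$ and $\kappa\ge2+\gamma^{-1/2}\max\{\|F\|,\|G\|\}$. Without noise, only the first input is useful, and minimizing over it gives
\begin{equation}\label{eq:values}
C^*=\beta\big(n+\tr[FF^\top(I+GG^\top)^{-1}]\big),\qquad C(K_0)=\beta\big(n+\tr FF^\top\big).
\end{equation}

\begin{lemma}\label{lem:sim}
\textnormal{(\textbf{Adaptivity does not help})} Suppose that, given a random matrix $\Sigma$, the matrix $G$ has $n$ independent $\cN(0,\Sigma/n)$ columns and is independent of all other randomness. Then any $T$ adaptively chosen products $Gu$ can be simulated exactly, without knowledge of $\Sigma$, from $T$ conditionally independent $\cN(0,\Sigma)$ vectors.
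\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the queries as they arrive. Each answer is then a known linear combination of vectors $G\omega_1,G\omega_2,\dots$, where the $\omega_i$ are orthonormal and each is determined before $G\omega_i$ is revealed. Given $\Sigma$ and the past, the restriction of $G$ to the orthogonal complement of $\omega_1,\dots,\omega_{i-1}$ retains its original Gaussian law. Thus $G\omega_i$ is a fresh $\cN(0,\Sigma/n)$ vector.
\end{proof}

The same holds for $F$, with $n'$ in place of $n$. A transition of \eqref{eq:family} needs one product with each matrix, together with noise that the simulator can draw itself.

\textbf{Random modes.} For a small constant $\eta>0$, let $d=\lfloor\eta n\rfloor$ and $r=\lfloor\eta d\rfloor$. Let $a_1,\dots,a_r$ be independent uniform unit vectors in $\R^d$. For $d_1\le d_2$, the singular values of a $d_1\times d_2$ standard Gaussian matrix lie within $\sqrt{d_1}+t$ of $\sqrt{d_2}$, except with probability $2e^{-t^2/2}$ \citep{ds}. Hence the following hold except with probability $e^{-cn}$, for large $n$ and some $c=c(\eta)>0$. The constants in $O(\sqrt\eta)$ do not depend on $\eta$.

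\begin{itemize}
\item[(R1)] The matrix $[a_1,\dots,a_r]$ is within $O(\sqrt\eta)$ in operator norm of its polar factor $U$, which has orthonormal columns. So for bounded numbers $\theta_\ell$, the matrix $\sum_\ell\theta_\ell a_\ell a_\ell^\top-U\diag(\theta)U^\top$ has norm $O(\sqrt\eta)$ and rank at most $2r$.
\item[(R2)] For $G$ as in Lemma~\ref{lem:sim}, $\|GG^\top-\Sigma\|\le O(\sqrt\eta)\|\Sigma\|$ and $\|GG^\top-\Sigma\|_*\le O(\sqrt\eta)\tr\Sigma$. The same holds for $F$.
\end{itemize}

The inner product $\rho$ of two independent uniform unit vectors in $\R^d$ has even moments no larger than those of $\cN(0,1/d)$. Therefore
\begin{equation}\label{eq:rho}
\E e^{t\rho}\le e^{t^2/(2d)},\qquad\E e^{d\rho^2/4}\le\sqrt2 .
\end{equation}

\subsection{Matching moments}
For $k=1$ the lower bound is trivial, so assume $k\ge2$. Choose $g_1<g$ with $E_{k-1}(g_1)>\eps$.

\begin{lemma}\label{lem:moments}
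There are finitely supported laws $\pi_+,\pi_-$ of a pair $(f,s)\in[0,k]\times[0,g_1^2]$ whose mixed moments agree up to total degree $k$, and for which
\[
\E_+\frac f{1+s}-\E_-\frac f{1+s}>2\eps\,\bar f,\qquad\text{where }\bar f=\E_+f=\E_-f>0 .
\]
\end{lemma}
\begin{proof}
We first choose a signed measure for $s$. The error of the best approximation of degree $k-1$ to $1/(1+s)$ on $[0,g_1^2]$ equioscillates at $k+1$ points. The divided difference on these points also has alternating signs. Normalizing it gives a signed measure $\lambda$ of total variation one with
\[
\int s^l\,d\lambda=0\quad(0\le l\le k-1),\qquad\int\frac{d\lambda}{1+s}=E_{k-1}(g_1).
\]

Next we choose a signed measure for $f$. Let $l_0,\dots,l_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. For $t\in(0,1)$, set
\[
\nu=\frac{\delta_t-\delta_0}{t}-\sum_{j=1}^{k-1}l_j(t)\,\frac{\delta_j-\delta_0}{j}.
\]
This measure has total mass zero. For $2\le i\le k$, interpolation gives $\int f^i\,d\nu=t^{i-1}-\sum_jl_j(t)j^{i-1}=0$. Since $l_j(0)=0$ for $j\ge1$, both $\int f\,d\nu$ and $\int f\,d|\nu|$ tend to one as $t\to0$.

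The product $\nu\otimes\lambda$ annihilates every monomial $f^is^l$ with $i+l\le k$: use $\lambda$ if $i=1$, and $\nu$ otherwise. In particular, its positive and negative parts have the same mass $Z>0$. Divide them by $Z$ to obtain $\pi_+$ and $\pi_-$. Then
\[
\bar f=\frac1{2Z}\int f\,d|\nu|,\qquad\E_+\frac f{1+s}-\E_-\frac f{1+s}=\frac{E_{k-1}(g_1)}{Z}\int f\,d\nu .
\]
The claim follows for small $t$.
\end{proof}

\begin{lemma}\label{lem:spike}
\textnormal{(\textbf{One hidden mode})} Let $a$ be a uniform unit vector in $\R^d$, and let $\theta\in[0,\bar\theta]^{T'}$ be independent of $a$. Given both, draw independent $y_i\sim\cN(0,I+\theta_iaa^\top)$ for $i\le T'$. Suppose that two laws $\Pi_\pm$ of $\theta$ have equal mixed moments up to total degree $k$, and that $T'\le d/(16\bar\theta^2)$. Then the two laws of $(y_i)$ are within total variation distance
\[
c(k,\bar\theta)\,(T'/d)^{(k+1)/2}+e^{-T'/8}.
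\]
\end{lemma}
\begin{proof}
Write $y_i$ as a standard Gaussian vector plus $\sqrt{\theta_i}\,\xi_ia$, where $\xi\sim\cN(0,I_{T'})$. The event $\mathcal E=\{\|\xi\|^2\le2T'\}$ fails with probability at most $e^{-T'/8}$. Let $\cL_\pm$ be the densities, relative to the standard Gaussian law, of the two laws of $(y_i)$ restricted to $\mathcal E$. It suffices to bound the $L^2$ norm of $\cL_+-\cL_-$.

The likelihood ratios of two Gaussian shifts $M,M'$ have inner product $e^{\langle M,M'\rangle}$. With primes denoting independent copies, it follows that
\[
\|\cL_+-\cL_-\|_{L^2}^2=\iint\E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}e^{\rho S}\big]\,d(\Pi_+-\Pi_-)(\theta)\,d(\Pi_+-\Pi_-)(\theta'),
\]
where $\rho=a^\top a'$ and $S=\sum_i\sqrt{\theta_i\theta_i'}\,\xi_i\xi_i'$.

Expand the exponential. Odd powers have mean zero. Since $\mathcal E$ is invariant under sign changes of the $\xi_i$, the power $2l$ contributes a polynomial of degree $l$ in $\theta$. This integrates to zero when $l\le k$. By Taylor's theorem,
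\[
\|\cL_+-\cL_-\|_{L^2}^2\le4\sup_{\theta,\theta'}\E\big[\mathbf 1_{\mathcal E}\,|\rho S|^{2k+2}e^{|\rho S|}\big].
\]
Given $\xi$ in $\mathcal E$, the variable $S$ is centered Gaussian with variance at most $2\bar\theta^2T'$. Put $t_0=\sqrt{d/T'}/(2\bar\theta)\ge2$. By \eqref{eq:rho},
\[
\E\big[\mathbf 1_{\mathcal E}e^{t_0|\rho S|}\big]\le2\,\E\big[\mathbf 1_{\mathcal E}e^{t_0^2S^2/(2d)}\big]\le2\sqrt2 .
\]
Finally, $x^{2k+2}e^x\le(2k+2)!\,(2/t_0)^{2k+2}e^{t_0x}$ for $x\ge0$. The squared norm is therefore at most a constant times $(T'/d)^{k+1}$.
\end{proof}

\subsection{Completing the proof}
Under the prior $\pm$, draw $(f_\ell,s_\ell)_{\ell\le r}$ independently from $\pi_\pm$, independently of the $a_\ell$, and set
\[
\Sigma_F=\eta^{-3}\Big(\eta^2I+\sum_\ell f_\ell a_\ell a_\ell^\top\Big),\qquad\Sigma_G=\eta^2I+\sum_\ell s_\ell a_\ell a_\ell^\top .
\]
Given these matrices, draw $F$ and $G$ independently, with independent columns $\cN(0,\Sigma_F/n')$ and $\cN(0,\Sigma_G/n)$, respectively.

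\textbf{The optimal costs differ.} By (R1), (R2) and $\eta^2d=O(\eta r)$, with probability $1-o(1)$,
\[
\|\eta^3FF^\top-U\diag(f)U^\top\|_*=O(\sqrt\eta\,r),\qquad\|GG^\top-U\diag(s)U^\top\|=O(\sqrt\eta).
\]
Here the constants depend only on $k$ and $g$. The map $M\mapsto(I+M)^{-1}$ is $1$-Lipschitz in operator norm on positive semidefinite matrices. Also, $\eta^3n/r=O(\eta)$. So \eqref{eq:values} and the law of large numbers give, with probability $1-o(1)$,
\[
\frac{\eta^3C^*}{\beta r}=\E_\pm\frac f{1+s}+O(\sqrt\eta),\qquad\frac{\eta^3C(K_0)}{\beta r}=\bar f+O(\sqrt\eta).
\]
Fix $\eta$ small enough that the following two properties hold on this event. First, by Lemma~\ref{lem:moments}, the intervals $C^*\pm\eps C(K_0)$ under the two priors lie on opposite sides of a fixed threshold. Second, $\|G\|^2\le g_1^2+O(\sqrt\eta)\le g^2$.

Since $\|F\|=O(\eta^{-3/2})$, the instance then belongs to $\cC_n(\kappa,g)$ for all $\kappa\ge\kappa_0(\gamma,g,\eps)$. A learner that solves Problem~\ref{prob}(a) thus identifies the prior with probability at least $2/3-o(1)$. Its two transcript laws must be at total variation distance at least $1/3-o(1)$.

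\textbf{The data do not.} Let $T=\lfloor c_0n^{1-2/(k+1)}\rfloor$. By Lemma~\ref{lem:sim}, the transcript can be simulated from $T$ samples of $\cN(0,\Sigma_F)$ and $T$ samples of $\cN(0,\Sigma_G)$.

Switch the laws of the pairs $(f_\ell,s_\ell)$ from $\pi_+$ to $\pi_-$, one index at a time. At step $\ell$, after a fixed rescaling, the array of $2T$ samples is a sum of two independent arrays. The first is the array in Lemma~\ref{lem:spike}, with
\[
a=a_\ell,\qquad\theta=\eta^{-2}(f_\ell,\dots,f_\ell,s_\ell,\dots,s_\ell).
\]
The second comes from the other modes, and its law is unchanged by the switch. Adding it cannot increase total variation. The transcript laws are therefore within
\[
r\,\Big(O\big((T/n)^{(k+1)/2}\big)+e^{-T/4}\Big)=O\big(c_0^{(k+1)/2}\big)+o(1).
\]
For a small constant $c_0$, this is below $1/4$, so no such learner exists. \qed

\section{Proof of Proposition~\ref{prop:policy}}
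Use \eqref{eq:family} with $d=\lfloor n/2\rfloor$, $G=g[I_d\ 0]$, and independent $\cN(0,1/n')$ entries in $F$. With probability $1-o(1)$, we have $\|F\|\le3$ and $\|F\|_F^2=(1+o(1))d$. Put $\beta'=\beta g^2/(1+g^2)$. By \eqref{eq:values}, $C(K_0)-C^*=\beta'\|F\|_F^2$.

Let $K'$ be the block of $\hat K$ that maps $w$ to the first $d$ inputs. Keeping only the first two stages of the noise-free cost gives
\[
C(\hat K)\ge\beta\big(n+\|K'\|_F^2+\|F-gK'\|_F^2\big).
\]
Completing the square, $C(\hat K)-C^*\ge\beta'\|\hat F-F\|_F^2$ with $\hat F=(1+g^2)K'/g$.

Given the transcript, the rows of $F$ are independent Gaussian vectors with common covariance
\[
\Lambda=\Big(n'I+\gamma^{-1}\sum_tw_tw_t^\top\Big)^{-1}.
\]
The nonzero $w_t$ are among the $T$ noise vectors $z'_t$, so $\sum_t\|w_t\|^2\le(1+o(1))Tn'$ with probability $1-o(1)$. Since $\tr\Lambda\ge n'^2/\tr\Lambda^{-1}$ and $n'\ge n/2$,
\[
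\tr\Lambda\ge\frac{1-o(1)}{1+2T/(\gamma n)}.
\]
Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean. The squared distance from $F$ to its posterior mean has conditional expectation $d\tr\Lambda$ and variance at most $2d(\tr\Lambda)^2$. By Chebyshev's inequality, $\|\hat F-F\|_F^2\ge(1-o(1))\,d\tr\Lambda$ with probability $1-o(1)$. Combining these bounds proves the claim. \qed

\section{Proof of Theorem~\ref{thm:cluster}}
\subsection{Upper bound}\label{app:test}
If $\Delta\le\sqrt n$, each agent takes the median of $O(\log(N/\delta))$ runs of the estimator in Theorem~\ref{thm:fine}, at accuracy $\Delta/5$. With probability at least $1-\delta$, all medians have this accuracy. Two agents then belong together exactly when their medians differ by at most $\Delta/2$.

Now let $\Delta>\sqrt n$. Agents with different $(Q,R)$ are separated without data. For the other pairs, Lemma~\ref{lem:lip} shows that different clusters satisfy $\|\Xi-\Xi'\|_F^2\ge\tau$, where $\tau=c\Delta^2/n$.

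Run a rollout of two steps, with $u_0=0$ and $u_1=-K_0x_1+\xi$, where $\xi\sim\cN(0,I)$. Form
\begin{equation}\label{eq:Xi}
\hat\Xi=x_2\,\big[(x_1+K_0^\top\xi)^\top\ \ \xi^\top\big].
\end{equation}
Since $x_1=z_0$ and $x_2=(A-BK_0)z_0+B\xi+z_1$, we have $\E\hat\Xi=\Xi$. As in Lemma~\ref{lem:probe}, $\Var\langle\hat\Xi,M\rangle\lesssim\|M\|_F^2$.

Each agent forms two independent averages $\bar\Xi_1,\bar\Xi_2$, each of $b$ such matrices. For a pair of agents, we use the statistic $\langle\bar\Xi_1-\bar\Xi_1',\bar\Xi_2-\bar\Xi_2'\rangle$, in the manner of \citet{chenqin}. Its mean is $\|\Xi-\Xi'\|_F^2$, and its variance is
\[
O\big(\|\Xi-\Xi'\|_F^2/b+n^2/b^2\big).
\]
For a suitable $b=O(n/\tau)=O(n^2/\Delta^2)$, thresholding at $\tau/2$ errs with probability at most $1/4$. A majority vote over $O(\log(N/\delta))$ repetitions classifies all pairs correctly with probability at least $1-\delta$.

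\subsection{Lower bound: the term $n/\Delta^2$}
We may assume $\Delta\le\sqrt n$. Use \eqref{eq:family} with $d=\lfloor n/2\rfloor$ and $G=0$. The first agent has $F=[I_d\ 0]$. The second has either $F$ or $(1+\vartheta)F$, where $\vartheta=\Delta/(2\beta d)$. In the latter case, the optimal costs differ by at least $\Delta$, by \eqref{eq:values}.

By the chain rule, the Kullback--Leibler divergence between the two transcript laws is at most $\vartheta^2Td/(2\gamma)=O(\Delta^2T/n)$. Pinsker's inequality gives $T\gtrsim n/\Delta^2$.

\subsection{Lower bound: the term $\min\{n^{1-\zeta},n^2/\Delta^2\}$}
An algorithm for one gap also works for every larger gap, so we may assume $\Delta\ge\sqrt n$. We may also assume that $\Delta$ is at most a small constant times $n$, since otherwise the bound is trivial. Fix $k\ge2$ with $2/(k+1)\le\zeta$.

\textbf{The two hypotheses.} Take a divided difference of order $k$ on distinct points of $[0,1/2]$. It does not annihilate $1/(2+s)$, because the $k$th derivative of this function has constant sign. Normalize it to a signed measure $\lambda$ of total variation one with $\chi:=\int d\lambda/(2+s)>0$. Draw $s$ from $|\lambda|$, and let $f\in\{\pm1\}$ be the sign of $\lambda$ at $s$. Then
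\begin{equation}\label{eq:signs}
\E[fs^l]=0\quad(0\le l\le k-1),\qquad\E\frac f{2+s}=\chi .
\end{equation}
With independent copies $(f_\ell,s_\ell)$ and the modes of Appendix~\ref{app:family}, set
\[
\Sigma_G=I+\sum_{\ell\le r}s_\ell a_\ell a_\ell^\top,\qquad D_\ell=\sum_{j\le\ell}f_ja_ja_j^\top,\qquad D=D_r .
\]
For small $\eta$, (R1) gives $\max_\ell\|D_\ell\|\le2$ except with probability $e^{-cn}$. When this fails, we define the variables below arbitrarily. This affects each of the $O(n)$ comparisons below by $O(e^{-cn})$, which is $o(1)$ in total.

Both agents use \eqref{eq:family} with the same $G$, whose columns are independent $\cN(0,\Sigma_G/n)$ vectors. Given the modes and the pairs $(f_\ell,s_\ell)$, their matrices $(F_1,F_2)$ are independent of $G$. Under $H_0$, we have $F_1=F_2$, with independent $\cN(0,1/n')$ entries. Under $H_1$, the columns of $\binom{F_1}{F_2}$ are independent centered Gaussian vectors with covariance
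\[
\frac1{n'}\begin{bmatrix}I-\vartheta D&(1-4\vartheta^2)I\\(1-4\vartheta^2)I&I+\vartheta D\end{bmatrix},\qquad0<\vartheta\le\frac1{10}.
\]
This matrix is positive semidefinite because $I-\vartheta^2D^2\succeq(1-4\vartheta^2)^2I$. With probability $1-o(1)$, all of $\|G\|,\|F_1\|,\|F_2\|$ are at most $2$. Both instances then lie in $\cC_n(\kappa,g)$.

\textbf{The cost gap.} Let $\Psi=(I+GG^\top)^{-1}$. By (R1), (R2) and \eqref{eq:signs}, with probability $1-o(1)$,
\[
\tr(D\Psi)=r\big(\chi+O(\sqrt\eta)\big)\ge r\chi/2
\]
for a small fixed $\eta$. Under $H_1$, given $D$ and $G$, the difference $\tr(F_2^\top\Psi F_2)-\tr(F_1^\top\Psi F_1)$ has mean $2\vartheta\tr(D\Psi)$. Its variance is $O(1)$, since it is a sum of $n'$ independent terms of variance $O(d/n'^2)$.

By \eqref{eq:values}, there is thus a constant $c_1>0$ such that the optimal costs differ by at least $c_1\vartheta n$ with probability $1-o(1)$, provided $\vartheta n\to\infty$. Set $\vartheta=\Delta/(c_1n)$. It remains to show that the transcript laws are within total variation distance $1/4$ when
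\begin{equation}\label{eq:Tsmall}
T\le c_0\min\{\vartheta^{-2},\,n^{1-2/(k+1)}\}.
\end{equation}

\textbf{Reduction to Gaussian samples.} Let the columns of $Z_i\in\R^{n'\times T}$ be the noise vectors $z'_t$ of agent $i$, drawn in advance. Every state $w_t$ of that agent is zero or one of these columns. By Lemma~\ref{lem:sim}, the joint transcript can be simulated from $Z_1,Z_2$, the matrix $Y=[F_1Z_1\ \ F_2Z_2]$, and $2T$ samples of $\cN(0,\Sigma_G)$.

Under $H_1$, given $Z_1,Z_2$ and $D$, the vectorized $Y$ is centered Gaussian with covariance $\Gamma_\vartheta\otimes I+\vartheta J\otimes D$, where
\[
\Gamma_\vartheta=\frac1{n'}\begin{bmatrix}Z_1^\top Z_1&(1-4\vartheta^2)Z_1^\top Z_2\\(1-4\vartheta^2)Z_2^\top Z_1&Z_2^\top Z_2\end{bmatrix},\qquad
J=\frac1{n'}\begin{bmatrix}-Z_1^\top Z_1&0\\0&Z_2^\top Z_2\end{bmatrix}.
\]
Under $H_0$, its covariance is $\Gamma_0\otimes I$. Since $T=o(n)$, we have $\frac34I\preceq\Gamma_0\preceq\frac54I$ with probability $1-o(1)$. Condition on such $Z_1,Z_2$. Then $\|J\|\le\frac54$. Also, $\Gamma_\vartheta$ obeys the same bounds as $\Gamma_0$, being a convex combination of $\Gamma_0$ and its block diagonal.

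\textbf{Step 1: removing $D$.} Replace $D_\ell$ by $D_{\ell-1}$ in the covariance of $Y$, for $\ell=r,\dots,1$, leaving $\Sigma_G$ unchanged. Decompose
\[
\Gamma_\vartheta\otimes I+\vartheta J\otimes D_\ell=\Big(\tfrac12I+\vartheta f_\ell J\otimes a_\ell a_\ell^\top\Big)+\Big((\Gamma_\vartheta-\tfrac12I)\otimes I+\vartheta J\otimes D_{\ell-1}\Big).
\]
The second summand is positive semidefinite, because $\vartheta\|J\|\|D_{\ell-1}\|\le1/4$. It does not involve mode $\ell$. Similarly, $\Sigma_G$ is $I+s_\ell a_\ell a_\ell^\top$ plus a positive semidefinite matrix that does not involve mode $\ell$. The other modes thus act as independent additive noise, and dropping them can only increase total variation.

After diagonalizing $J$ and rescaling, we are left with two experiments. In the first, we draw $(a,f,s)$ and observe independent samples $\cN(0,I+f\theta_iaa^\top)$ for $i\le2T$, together with $2T$ samples of $\cN(0,I+saa^\top)$. Here the $\theta_i$ are fixed and $|\theta_i|\le3\vartheta$. The second experiment is the same with $f$ replaced by $0$. Let $\cL_1,\cL_0$ be their densities relative to the standard Gaussian law.

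For $|\theta|,|\theta'|\le1/2$, the likelihood ratios of $\cN(0,I+\theta aa^\top)$ and $\cN(0,I+\theta'a'a'^\top)$ have inner product $(1-\theta\theta'\rho^2)^{-1/2}$, where $\rho=a^\top a'$. This is a Gaussian integral that is standard in covariance testing \citep[cf.][]{caima}. Hence
\[
\|\cL_1-\cL_0\|_{L^2}^2=\E\Big[\Big(\prod_{i\le2T}(1-ff'\theta_i^2\rho^2)^{-1/2}-1\Big)(1-ss'\rho^2)^{-T}\Big].
\]
Expand in the powers $(ff')^j(ss')^l$, with $j\ge1$ and $l\ge0$. The coefficients are nonnegative and at most those of $(1-9\vartheta^2\rho^2ff')^{-T}(1-ss'\rho^2)^{-T}$. The monomial $(ff')^j(ss')^l$ has mean $(\E f^js^l)^2\le4^{-l}$. By \eqref{eq:signs}, this mean vanishes when $j=1$ and $l<k$.

Let $\Phi_j(u)$ be the sum of the terms of degree at least $j$ in the power series of $(1-u)^{-T}$. Taylor's theorem gives $\Phi_j(u)\le(2Tu)^je^{2Tu}$ for $0\le u\le1/4$. Therefore
\begin{align*}
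\|\cL_1-\cL_0\|_{L^2}^2
&\le\E\big[\Phi_2(9\vartheta^2\rho^2)\,\Phi_0(\rho^2/4)+\Phi_1(9\vartheta^2\rho^2)\,\Phi_k(\rho^2/4)\big]\\
&\lesssim\E\Big[\big(\vartheta^4(T\rho^2)^2+(T\rho^2)^{k+1}\big)e^{T\rho^2}\Big]\\
&\lesssim\vartheta^4(T/d)^2+(T/d)^{k+1}.
\end{align*}
The last step uses \eqref{eq:rho} and $T\le d/8$. Take square roots and sum over the $r\le d$ modes. Removing $D$ changes the law of the data by at most
\[
O\big(\vartheta^2T+n(T/n)^{(k+1)/2}\big)+o(1).
\]

\textbf{Step 2: restoring the correlation.} Now $Y$ has covariance $\Gamma_\vartheta\otimes I$ and is independent of the samples from $\Sigma_G$. The only remaining difference from $H_0$ is $\Gamma_\vartheta$ in place of $\Gamma_0$. Both have spectrum in $[\frac34,\frac54]$, so the Kullback--Leibler divergence is
\[
O\big(d\,\|\Gamma_\vartheta-\Gamma_0\|_F^2\big)=O\big(d\,\vartheta^4\|Z_1^\top Z_2\|_F^2/n'^2\big).
\]
We have $\E\|Z_1^\top Z_2\|_F^2=T^2n'$. By the inequalities of Pinsker and Jensen, this step contributes $O(\vartheta^2T)$ to the total variation.

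Under \eqref{eq:Tsmall} with a small $c_0$, the two steps together contribute less than $1/4$. A clustering algorithm that succeeds with probability $2/3$ would require distance at least $1/3-o(1)$. Since $\vartheta^{-2}=c_1^2n^2/\Delta^2$ and $2/(k+1)\le\zeta$, the lower bound follows. \qed

\section{Proof of Corollary~\ref{cor:personal}}
Recover the clusters by Theorem~\ref{thm:cluster}, with failure probability $\delta/2$. What follows is the usual certainty-equivalence argument \citep{mania,simchowitz}.

Each agent in a cluster $\mathcal M$ draws $b$ fresh copies of \eqref{eq:Xi}. By Markov's inequality, the pooled average is within $\varrho=O(n/\sqrt{|\mathcal M|b})$ of $\Xi$ in Frobenius norm with probability at least $3/4$. Repeat this $O(\log(N/\delta))$ times. Following \citet{ny}, select the average that is the center of the smallest ball containing more than half of the averages. With probability at least $1-\delta/(2N)$, more than half are within $\varrho$ of $\Xi$. The selected one, $[\hat A\ \hat B]$, is then within $3\varrho$.

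If $\|M^t\|\le c\,\sigma^t$ for all $t\ge0$, then expanding the product gives
\begin{equation}\label{eq:pert}
\|(M+M')^t\|\le c\,(\sigma+c\|M'\|)^t .
\end{equation}
So when $\varrho$ is below a small constant, the estimated system satisfies \eqref{eq:class} with $2\kappa$ in place of $\kappa$. Let $\hat P$ and $\hat K$ be its Riccati solution and optimal gain. Lemma~\ref{lem:lip} gives $\|\hat P-P\|_F\lesssim\varrho$. The formula $K^*=(R+\bar B^\top P\bar B)^{-1}\bar B^\top P\bar A$ then gives $\|\hat K-K^*\|_F\lesssim\varrho$.

By \eqref{eq:pert} and Lemma~\ref{lem:horizon}, the powers of $M=\bar A-\bar B\hat K$ decay geometrically. The standard cost-difference identity now yields
\[
C(\hat K)-C^*=\beta\sum_{t\ge0}\big\|(R+\bar B^\top P\bar B)^{1/2}(\hat K-K^*)M^t\big\|_F^2\lesssim\varrho^2 .
\]
It suffices to take $b=O\big(1+n^2/(|\mathcal M|\eps_0)\big)$. A union bound over the clusters completes the proof. \qed

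\end{document}
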